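# RANDOM INITIAL APPROXIMATIONS AND NEARLY OPTIMAL BACKWARD ERRORS IN MINIMUM RESIDUAL KRYLOV SUBSPACE METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** MINRES, GMRES, and LSQR minimize the residual norm, but their success is better measured by the normwise backward error. Paige and Strakoš asked how well the first aim serves the second. They expected the backward error to be nearly optimal, and they advised against large or random initial approximations. We show that near optimality can fail from the initial approximation zero, and that a large random one restores it for several classes of matrices.

Let $A$ be real and nonsingular, and fix a tolerance $\varepsilon$. Start from a randomly rescaled Gaussian vector with entries of size $\|b\|/(\varepsilon\|A\|)$, and assume exact arithmetic. With probability at least $1-2\delta$, by the time the affine search space contains any vector with backward error $\varepsilon$, some iterate has backward error at most $96\varepsilon/\delta$. This holds for MINRES with every symmetric $A$ and for LSQR with every $A$. With a logarithmic factor in place of 96 it holds for GMRES when $A$ is normal or $A+A^T$ is positive semidefinite. For general $A$ it is false for GMRES, and there we prove a backward error analogue of the ideal GMRES bound. None of these bounds involves the condition number of $A$.

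**Key words.** MINRES, GMRES, LSQR, backward error, initial approximation, Hardy inequality

## 1. Introduction

Let $Ax=b$, where $A$ is a real nonsingular $n$ by $n$ matrix, $n\ge2$, and $b\neq0$. A minimum residual method starts from $x_0$ and selects the $x_k\in x_0+\mathcal S_k$ of least residual norm, where $\mathcal S_k$ is a Krylov subspace. MINRES [13], GMRES [17], and LSQR [14] are of this kind. Whether a vector $z$ solves a nearby problem is decided by a different quantity, the normwise relative backward error [16]
$$\beta(z)=\frac{\|b-Az\|}{\|b\|+\|A\|\,\|z\|}.\tag{1.1}$$

Paige and Strakoš [15, section 5] argued that convergence should be measured by (1.1). They then asked what this means for the minimum residual principle itself. They left the question open, expecting that GMRES also makes (1.1) nearly as small as possible. Since an iteration is stopped at the first acceptable iterate, we read this expectation as
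$$\min_{j\le k}\beta(x_j)\lesssim\beta_k^*,\qquad \beta_k^*=\inf_{z\in x_0+\mathcal S_k}\beta(z).\tag{1.2}$$
For $x_0=0$, their Theorem 3.1 gives (1.2) provided a certain ratio of singular values stays away from one. Without that proviso (1.2) fails, even for symmetric positive definite matrices.

The same paper considers the choice of $x_0$. It recommends $x_0=0$, asks that $\|b-Ax_0\|\le\|b\|$ always hold, and regards faster convergence from a random $x_0$ as an illusion [15, sections 2 and 7]. We will show that the two subjects are linked, and that (1.2) is obtained by reversing this advice. Take
$$x_0=\zeta\,t\,g,\qquad \zeta=\frac{\|b\|}{\mu\|A\|},\qquad 0<\mu\le1,\tag{1.3}$$
where $g$ is a standard Gaussian vector and $t$ is independent of $g$ and uniform on $[1,2]$. In simplified form, our main result is that (1.2) then holds with high probability, down to the level $\mu$, in each of the following cases:

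- (i) GMRES with $A$ symmetric, that is, MINRES;
- (ii) LSQR with any $A$;
- (iii) GMRES with $A$ normal;
- (iv) GMRES with $A+A^T$ positive semidefinite.

For a fixed probability of failure, the factor hidden in (1.2) is an absolute constant in (i) and (ii), and is logarithmic in (iii) and (iv). The methods themselves are not changed.

The argument has two parts. A minimum residual iterate can be far from optimal only if $\mathcal S_k$ contains an approximate null vector of $A$. We first prove that in cases (i)–(iv) this forces one of the errors $x-x_j$ to be an almost equally good approximate null vector. The iterate $x_j$ then has a small backward error, unless $x_j$ is much shorter than $x$. From $x_0=0$ that can happen at every step. We then prove that from (1.3) it is improbable, because the errors depend homogeneously on the initial error.

Methods that minimize a backward error directly were introduced by Kasenally [10] and by Kasenally and Simoncini [11]. Their complexity has been studied recently. Dereziński, Nakatsukasa, and Rebrova [6] reach backward error $\varepsilon$ with $O(\varepsilon^{-1/2})$ matrix-vector products for positive semidefinite systems. For general systems they give a randomized method using $O(\varepsilon^{-1}\log n)$ products with $A$ and $A^T$. Dereziński, Mahoney, Meyer, and Musco [5] prove that order $\varepsilon^{-1}$ is necessary and sufficient for symmetric systems. They also prove that deterministic methods need order $n$ products for general systems. Chen et al. [3] treat diagonalizable matrices whose spectrum avoids a sector, with bounds containing the condition number of the eigenvectors.

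Those results concern the worst case over a class, and they use methods designed for the purpose. Our main theorem concerns the standard methods and compares them with the optimum on the individual problem. We also show that the standard methods attain the rates of [5, 6] to within a factor $\log n$, and that LSQR matches the general rate of [6].

The closest precedent known to us for the first part of the argument is the work of Avron, Druinsky, and Toledo [1]. They estimate the smallest singular value from the Rayleigh quotient of the LSQR error for a known random solution. The relevance of cases (i), (iii), and (iv) is foreshadowed by Brown and Walker [2], who showed that GMRES behaves well on singular systems when $A$ and $A^T$ have the same null space.

Section 2 collects the properties of the methods that we need, and section 3 proves the deterministic bound. Section 4 gives examples showing what cannot be expected. Section 5 proves the main result, Theorem 5.2. Section 6 treats general matrices and derives rates of convergence.

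Throughout, $\|\cdot\|$ is the 2-norm, $\|\cdot\|_F$ is the Frobenius norm, and $\pi_m$ is the set of real polynomials $q$ of degree at most $m$ with $q(0)=1$. Arithmetic is exact. Dividing $A$ by $\|A\|$ and multiplying all approximations by $\|A\|$ leaves (1.1) unchanged, so from now on we take $\|A\|=1$.

## 2. The minimum residual methods

Write $\mathcal K_k(A,v)=\operatorname{span}\{v,Av,\dots,A^{k-1}v\}$. Put $\mathcal S_k(v)=\mathcal K_k(A,v)$ for GMRES and $\mathcal S_k(v)=\mathcal K_k(A^TA,A^Tv)$ for LSQR. Let
$$r_k=b-Ax_k,\qquad \rho_k=\|r_k\|,\qquad \mathcal S_k=\mathcal S_k(r_0).$$
The iterate $x_k\in x_0+\mathcal S_k$ is characterized by $r_k\perp A\mathcal S_k$, and $x_n=x$.

We use three elementary facts. First,
$$x_j+\mathcal S_m(r_j)\subset x_0+\mathcal S_{j+m}.\tag{2.1}$$
Second, the methods are *homogeneous*. Multiplying $x-x_0$ by a nonzero scalar leaves every $\mathcal S_k$ unchanged, and so multiplies every error $x-x_k$ by that scalar.

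Third, for $k\ge1$ define
$$N_k=\max_{0\ne v\in\mathcal S_k}\frac{\|v\|}{\|Av\|}.$$
If $r_k\neq0$, then
$$N_k\le\frac1{\beta_k^*}\le\frac1{\beta(x_k)}+N_k.\tag{2.2}$$
For the left inequality take $z=x_0+\tau v$ and let $\tau\to\infty$. For the right one write $z=x_k+v$. Orthogonality gives $\|b-Az\|\ge\max\{\rho_k,\|Av\|\}$, while $\|z\|\le\|x_k\|+\|v\|$.

By (2.2), proving (1.2) amounts to bounding $N_k$ in terms of the iterates.

## 3. Bounds for approximate null vectors in the Krylov subspace

The following theorem holds for every $x_0$. It will be applied with the two centers $c=x$ and $c=0$.

**Theorem 3.1.** *Let $k\ge1$ and $r_k\ne0$. Let $C$ satisfy*
$$C\ge\begin{cases}8&\text{in cases (i) and (ii)},\\ 4+2\lceil\log_2k\rceil&\text{in case (iii)},\\ 321+17\log_2(\rho_0/\rho_k)&\text{in case (iv)}.\end{cases}$$
*If $c$ is any vector with $\|b-Ac\|\le\rho_k/C$, then*
$$N_k\le C\gamma,\qquad \gamma=\max_{0\le j\le k}\frac{\|x_j-c\|}{\rho_j}.\tag{3.1}$$

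*Proof.* We treat GMRES first, using the basis of Walker and Zhou [18]. Since $r_k\neq0$, the space $\mathcal S_{k+1}$ has dimension $k+1$. Choose orthonormal $z_1,\dots,z_k$ such that $z_1,\dots,z_j$ span $A\mathcal S_j$ for each $j$, and put $z_{k+1}=r_k/\rho_k$. With $\xi_l=z_l^Tr_0$ we have
$$r_j=\sum_{l=j+1}^{k+1}\xi_lz_l,\qquad 0\le j\le k.$$
Let $w_i=A^{-1}z_i$ and $W=[w_1,\dots,w_k]$. Then $\|W\|=N_k$, which we abbreviate to $N$.

Because $w_i\in\mathcal S_i$, there is a scalar $\alpha_i$ with $w_i-\alpha_ir_0\in\operatorname{span}\{z_1,\dots,z_{i-1}\}$, and $\alpha_1\ne0$. Hence
$$r_j^Tw_i=\alpha_i\rho_j^2\qquad(i\le j+1).\tag{3.2}$$
The $k+1$ by $k$ matrix $G=(z_l^Tw_i)$ has norm $N$. It splits as $G=F+U$, where $U$ is strictly upper triangular and $F$ is lower triangular with $F_{li}=\xi_l\alpha_i$ for $l\ge i$.

Set $\alpha_{k+1}=0$ and
$$a_l=(\alpha_1^2+\dots+\alpha_l^2)^{1/2},\qquad M=\max_{1\le l\le k}a_l\rho_{l-1}.$$
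Note that $a_{k+1}\rho_k\le M$ as well.

*The lower triangle.* We use the discrete form of Hardy's weighted inequality [12], whose proof is short. Telescoping gives
$$\sum_{i\le l}\frac{\alpha_i^2}{a_i}\le2a_l,\qquad \sum_{l\ge i}\frac{\xi_l^2}{\rho_{l-1}}\le2\rho_{i-1}.$$
For any $y\in\mathbb R^k$, extended by $y_{k+1}=0$, the Cauchy–Schwarz inequality now yields
$$\sum_l\xi_l^2\Big(\sum_{i\le l}|\alpha_iy_i|\Big)^2\le2\sum_l\xi_l^2a_l\sum_{i\le l}a_iy_i^2\le2M\sum_ia_iy_i^2\sum_{l\ge i}\frac{\xi_l^2}{\rho_{l-1}}\le4M^2\|y\|^2 .$$
Thus $\|F\|\le2M$, and the same bound holds if any entries of $F$ are replaced by zero.

*The size of $M$.* Put $f=b-Ac$ and $d_j=x_j-c$, so that $r_j=f-Ad_j$. By (3.2), $a_l\rho_{l-1}^2\le\|W^Tr_{l-1}\|$. Therefore
$$M\le\frac NC+\max_{j<k}\frac{\|W^TAd_j\|}{\rho_j}.\tag{3.3}$$
If $A$ is normal, then $\|A^TW\|=\|AW\|=1$, and (3.3) gives
$$M\le N/C+\gamma.\tag{3.4}$$
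It remains to bound $U$. Let $G_0=W^TA^TW$ be the leading $k$ by $k$ block of $G$.

*Case (i).* Here $G_0$ is symmetric, so $\|U\|\le2M$. Then $N\le4M\le N/2+4\gamma$, and $N\le8\gamma$.

*Case (iii).* Let $P_j$ be the orthogonal projector onto $A\mathcal S_j$. Normality gives $\|A^{-1}P_j\|_F=\|P_jA^{-1}\|_F$. Subtracting $\|P_jA^{-1}P_j\|_F^2$ from the squares, we obtain
$$\|P_jA^{-1}(I-P_j)\|_F=\|(I-P_j)A^{-1}P_j\|_F=a_j\rho_j\le M.$$
So for each $j$, the block of $U$ in rows $1,\dots,j$ and columns $j+1,\dots,k$ has norm at most $M$.

Repeated bisection of $\{1,\dots,k\}$ writes $U$ as a sum of $\lceil\log_2k\rceil$ matrices. Each consists of submatrices of such blocks, placed in disjoint rows and disjoint columns, and so has norm at most $M$. With (3.4),
$$N\le(2+\lceil\log_2k\rceil)M\le\tfrac C2(N/C+\gamma),$$
which is (3.1).

*Case (iv).* Let $H=(A+A^T)/2$. For a unit vector $y$ and $w=Wy$,
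$$w^TAd_j=2w^THd_j-d_j^TAw,\qquad \|Aw\|=1.$$
We have $w^THw\le N$. Since $\|Ad_j\|\le\rho_j+\|f\|\le\frac98\rho_j$, we also have $d_j^THd_j\le\frac98\gamma\rho_j^2$. The Cauchy–Schwarz inequality for $H$, inserted in (3.3), gives
$$4M\le N/2+4\gamma+\sqrt{72N\gamma}\le\tfrac34N+76\gamma.\tag{3.5}$$

The matrix $G_0+G_0^T=2W^THW$ is positive semidefinite with trace $2\tau$, where $\tau=\sum_{l\le k}\alpha_l\xi_l$. Its strictly upper triangular part therefore has Frobenius norm at most $\sqrt2\,\tau$. It follows that $\|U\|\le2M+\sqrt2\,\tau$.

To bound $\tau$, note that $x_j-x_i=\sum_{i<l\le j}\xi_lw_l$. If $i<j$ and $\rho_i\le2\rho_{j-1}$, then (3.2) gives
$$\sum_{i<l\le j}\alpha_l\xi_l=\frac{r_{j-1}^T(x_j-x_i)}{\rho_{j-1}^2}\le\frac{\gamma(\rho_j+\rho_i)}{\rho_{j-1}}\le3\gamma.$$
Grouping the indices $l$ by the value of $\lfloor\log_2(\rho_0/\rho_{l-1})\rfloor$ shows that $\tau\le3\gamma(1+\log_2(\rho_0/\rho_k))$. Finally $N\le4M+\sqrt2\,\tau$ and (3.5) give $N\le304\gamma+4\sqrt2\,\tau\le C\gamma$.

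*Case (ii).* Apply MINRES to the symmetric system with
$$\hat A=\begin{bmatrix}0&A\\A^T&0\end{bmatrix},\qquad \hat b=\begin{bmatrix}b\\0\end{bmatrix},\qquad \hat x_0=\begin{bmatrix}0\\x_0\end{bmatrix}.$$
Its Krylov subspaces of orders $2j$ and $2j+1$ are $\mathcal K_j(AA^T,r_0)\times\mathcal S_j$ and $\mathcal K_{j+1}(AA^T,r_0)\times\mathcal S_j$. The residual of $(y,z)$ is $(b-Az,-A^Ty)$. At both steps the iterate is therefore $(0,x_j)$, with $x_j$ the LSQR iterate. Case (i), at step $2k$ and with center $(0,c)$, gives (3.1). ∎

Taking $c=0$ and using (2.2), we obtain a deterministic form of (1.2).

**Corollary 3.2.** *In cases (i)–(iv), with $C$ as in Theorem 3.1, if $\rho_k\ge C\|b\|$ then*
$$\min_{j\le k}\beta(x_j)\le(1+C)\beta_k^*.$$

In these cases the minimum residual principle is therefore nearly optimal for the backward error as long as the residual is well above $\|b\|$. The rule $\rho_0\le\|b\|$ excludes this entire range.

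## 4. Delayed convergence of the backward error

We give four examples. The first is a scaled version of the one in [15, section 4].

*Example 4.1.* Let $A=\operatorname{diag}(\lambda P,1)$, where $P$ is the cyclic shift of order $n-1\ge2$ and $0<\lambda<1$. This matrix is normal. Let $b$ be the first coordinate vector. From $x_0=0$, GMRES gives $x_k=0$ and $\beta(x_k)=1$ for all $k<n-1$. Yet $\beta_1^*\le\lambda$ by (2.2).

The other examples share some notation. The matrix $B$ is diagonal, with $\|B\|=1$ and distinct entries of modulus in $[\frac12,1]$. The vector $u$ has unit length and equal entries. The first two entries of $x_0$ are $\chi_1$ and $\chi_2$. We assume that $r_0$ has no zero entry in the block belonging to $B$. This is true for $x_0=0$ and almost surely for (1.3).

Write $x_k=x_0+s_k(A)r_0$, and let $k$ not exceed the order of $B$. In each example the least squares problem for the coefficients of $s_k$ has full column rank at $\lambda=0$. The limit $\lambda\downarrow0$ is therefore found by setting $\lambda=0$. In that limit $1-zs_k(z)$ is the MINRES residual polynomial for the $B$ block alone. If $B$ is positive definite, its roots lie in $[\frac12,1]$, so $0\le s_k(0)\le2k$. The $B$ block of $x_k$ has norm at most $2(1+\rho_k)$.

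*Example 4.2.* Let $B$ be positive definite, $A=\operatorname{diag}(\lambda,B)$, and $b=(1,u)$. In the limit, $\rho_k\ge1$ and the first entry of $x_k$ is $\chi_1+s_k(0)$. Using $v=(I-A)^{k-1}r_0$ in (2.2) for the second inequality, we find in the limit
$$\beta(x_k)\ge\frac1{|\chi_1|+2k+6},\qquad \beta_k^*\le2^{1-k}\rho_0.\tag{4.1}$$
From $x_0=0$ the backward error of MINRES thus decays no faster than $1/k$, while the optimum decays exponentially. To reach $\varepsilon$ in far fewer than $1/\varepsilon$ steps one needs $|\chi_1|$ of order $1/\varepsilon$. So the large scale $\zeta$ in (1.3) is necessary.

*Example 4.3.* Take $A$ and $b$ as in Example 4.2 and $x_0=0$, but let the spectrum of $B$ be symmetric about the origin. The limiting residual polynomial is even, so the first entry of $x_k$ tends to zero. The remaining block has limiting norm at most 2. Hence for small $\lambda$, MINRES has $\beta(x_k)>\frac14$ for all $k<n$.

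The same bound holds for LSQR from $x_0=0$ in Example 4.2, because the first entry of its iterates is $O(\lambda)$.

*Example 4.4.* Let $B$ be positive definite and
$$A=\operatorname{diag}\Big(\begin{bmatrix}\lambda&1\\0&\lambda\end{bmatrix},B\Big),\qquad b=(0,0,u).$$
In the limit $\|A\|=1$, the residual begins with $(-\chi_2,0)$, and $x_k$ begins with $(\chi_1-s_k(0)\chi_2,\chi_2)$. Arguing as for (4.1),
$$\frac1{\beta(x_k)}\le2k+3+\frac{|\chi_1|+3}{|\chi_2|},\qquad \beta_k^*\le\frac{2^{1-k}\rho_0}{|\chi_2|}.$$
Here the exponential gap persists under (1.3), however large $\zeta$ is. Thus (1.2) for GMRES needs some hypothesis on $A$.

## 5. Backward error theorem

From now on $x_0$ is given by (1.3), and $0<\delta<1$. Put
$$h=g-\frac{x}{\zeta t},\qquad\text{so that}\qquad x-x_0=-\zeta t\,h.$$
By homogeneity, $(x-x_j)/t$ and $\rho_j/t$ are functions of $h$ alone. The next lemma uses no other property of the method and no property of $A$.

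**Lemma 5.1.** *Let the index $j$ be a measurable function of $h$. Then with probability at least $1-\delta$,*
$$\|x_j\|\ge\frac\delta5\min\{\|x\|,\zeta\}.\tag{5.1}$$

*Proof.* Write the right side of (5.1) as $\theta\|x\|$, and write $x_j=x-t\,w(h)$. If (5.1) fails, then
$$(1-\theta)\|x\|<t\|w(h)\|<(1+\theta)\|x\|.$$
For fixed $h$, the values $t\in[1,2]$ satisfying this form an interval of length at most $2\big(1-\frac{1-\theta}{1+\theta}\big)\le4\theta$.

The joint density of $(t,h)$ is $\varphi(h+x/(\zeta t))$, where $\varphi$ is the standard Gaussian density on $\mathbb R^n$. As $t$ varies, $x/(\zeta t)$ traces a segment of length $\|x\|/(2\zeta)$. The probability of failure is therefore at most
$$4\theta\int\max_{1\le t\le2}\varphi\Big(h+\frac x{\zeta t}\Big)\,dh=4\theta\Big(1+\frac{\|x\|}{2\zeta\sqrt{2\pi}}\Big)\le\frac{4\delta}5+\frac{4\delta}{25}<\delta.\qquad∎$$

When $\|x\|<\zeta$, (5.1) implies
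$$\|x-x_j\|\le\frac6\delta\|x_j\|.\tag{5.2}$$
We also note that $\|g\|^2\le n/\delta$ with probability at least $1-\delta$, by Markov's inequality. On that event
$$\rho_0\le3\sqrt{n/\delta}\;\|b\|/\mu.\tag{5.3}$$

We can now state the precise version of (1.2).

**Theorem 5.2.** *Let $0<\mu\le\varepsilon\le1$, let $x_0$ be given by (1.3), and put*
$$C=\begin{cases}8&\text{in cases (i) and (ii)},\\ 4+2\lceil\log_2n\rceil&\text{in case (iii)},\\ 348+34\log_2\big(n/(\delta\mu)\big)&\text{in case (iv)}.\end{cases}$$
*With probability at least $1-2\delta$, (5.3) holds and, simultaneously for all $k$,*
$$\beta_k^*\le\varepsilon\quad\Longrightarrow\quad\min_{j\le k}\beta(x_j)\le\frac{12C}{\delta}\,\varepsilon.\tag{5.4}$$

*Proof.* Let $j$ be the first index satisfying
$$\rho_j\le2C\varepsilon\|x-x_j\|\quad\text{if }\|x\|<\zeta,\qquad\qquad \rho_j\le tC\|b\|\quad\text{if }\|x\|\ge\zeta.$$
This index exists because $x_n=x$, and it depends on $h$ alone. So with probability at least $1-2\delta$, both (5.1) and (5.3) hold. We work on this event.

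Let $\beta_k^*\le\varepsilon$. We may assume $\beta(x_k)>2\varepsilon$, since otherwise (5.4) holds. Then $k\ge1$ and $\rho_k>\mu\|b\|$. By (5.3), $\rho_0/\rho_k\le3\sqrt{n/\delta}/\mu^2$. Hence $C$ is admissible in Theorem 3.1 in all four cases.

Suppose $\|x\|<\zeta$. By (2.2), $N_k>1/(2\varepsilon)$. Theorem 3.1 with $c=x$ then shows that $j\le k$. By (5.2),
$$\beta(x_j)\le\frac{2C\varepsilon\|x-x_j\|}{\|x_j\|}\le\frac{12C\varepsilon}\delta .$$

Suppose $\|x\|\ge\zeta$. If $j\le k$, then (5.1) gives
$$\beta(x_j)\le\frac{2C\|b\|}{\delta\zeta/5}=\frac{10C\mu}\delta .$$
If $j>k$, then $\rho_k>C\|b\|$, and Corollary 3.2 gives an iterate with backward error at most $(1+C)\varepsilon$. ∎

Theorem 5.2 compares a method with the best vector in its own search space. That space depends on $x_0$, and one might fear that a large $x_0$ spoils it. For special right-hand sides, such as eigenvectors, it does. Relative to the hardest right-hand side for the given matrix, however, the cost is only the factor
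$$\ell=\Big\lceil\log_2\frac{3\sqrt{n/\delta}}{\varepsilon^2}\Big\rceil.\tag{5.5}$$

**Corollary 5.3.** *Assume one of the cases (i)–(iv), and let $\mu=\varepsilon\le\frac18$. Suppose that for every $v\ne0$ there is a $d\in\mathcal S_m(v)$ with*
$$\|v-Ad\|\le\varepsilon(\|v\|+\|d\|).\tag{5.6}$$
*Then, with $C$ as in Theorem 5.2, with probability at least $1-2\delta$,*
$$\min_{j\le\ell m}\beta(x_j)\le96C\varepsilon/\delta .$$

*Proof.* By Theorem 5.2 with tolerance $8\varepsilon$, it suffices to show that (5.3) implies $\beta^*_{\ell m}\le8\varepsilon$. Suppose not. Let $j=im$ with $0\le i<\ell$. Then $\|x_j\|<\rho_j/(8\varepsilon)$. Choose $d$ from (5.6) for $v=r_j$.

If $\varepsilon\|d\|\ge\rho_j/4$, then $\|x_j+d\|>\|d\|/2$ and $\|r_j-Ad\|\le\frac32\varepsilon\|d\|$. So $\beta(x_j+d)\le3\varepsilon$, which by (2.1) contradicts our supposition. Hence $\varepsilon\|d\|<\rho_j/4$, and (5.6) gives $\rho_{j+m}\le\rho_j/2$.

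It follows that $\rho_{\ell m}\le2^{-\ell}\rho_0\le\varepsilon\|b\|$. Then $\beta(x_{\ell m})\le\varepsilon$, again a contradiction. ∎

Condition (5.6) says that on this particular $A$, an optimal choice from the Krylov subspace, started from zero, always reaches backward error $\varepsilon$ within $m$ steps.

## 6. General matrices and rates of convergence

For an arbitrary matrix, the relative GMRES residual is bounded by the ideal GMRES quantity $\min_{q\in\pi_m}\|q(A)\|$ [8]. This is close to one when $A$ is sufficiently near a singular matrix. We now show that from (1.3) the backward error is governed by $\|q(A)A\|$, which can be small however ill-conditioned $A$ is.

**Theorem 6.1.** *Let $A$ be any nonsingular matrix with $\|A\|=1$, let $x_0$ be given by (1.3), and let $q\in\pi_m$. Put $Q=q(A)$ for GMRES, full or restarted every $m$ steps, and $Q=q(AA^T)$ for LSQR. For each integer $L\ge1$, with probability at least $1-\delta$,*
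$$\min_{0\le i\le L}\beta(x_{im})\le\frac{15}\delta\max\Big\{\|QA\|,\ \mu\|Q\|,\ 2^{-L}\frac{\rho_0}{\|b\|}\Big\}.\tag{6.1}$$

*Proof.* Restarted GMRES is also homogeneous, so Lemma 5.1 applies to it. Let $\eta=\|QA\|$. Whenever $j$ is a multiple of $m$,
$$\rho_{j+m}\le\|Qr_j\|\le\min\big\{\eta\|x-x_j\|,\ \|Q\|\,\|b\|+\eta\|x_j\|\big\}.\tag{6.2}$$

Suppose $\|x\|<\zeta$. Let $j$ be the first of $0,m,\dots,(L-1)m$ with $\rho_j\le2\eta\|x-x_j\|$, and let $j=Lm$ if there is none. This index depends on $h$ alone, so (5.2) holds with probability at least $1-\delta$. If $j<Lm$, then $\beta(x_j)\le12\eta/\delta$. If $j=Lm$, the first bound in (6.2) shows that the residual norm has been halved $L$ times. Then $\beta(x_{Lm})\le2^{-L}\rho_0/\|b\|$.

Suppose $\|x\|\ge\zeta$. With probability at least $1-\delta$ we have $\|x_{Lm}\|\ge\delta\zeta/5$. We may assume $\beta(x_{im})>2\eta$ for all $i<L$. The second bound in (6.2) then gives $\rho_{(i+1)m}\le\|Q\|\|b\|+\rho_{im}/2$. Therefore
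$$\beta(x_{Lm})\le\frac{2\|Q\|\|b\|+2^{-L}\rho_0}{\delta\zeta/5}\le\frac5\delta\Big(2\mu\|Q\|+2^{-L}\frac{\rho_0}{\|b\|}\Big).\qquad∎$$

In Example 4.1, take $q(z)=1-z$ and $\mu=\lambda$. With probability at least $1-2\delta$, the random start reaches backward error $30\lambda/\delta$ in $O(\log(n/(\lambda\delta)))$ steps. The zero start makes no progress before step $n-1$.

**Corollary 6.2.** *Let $\mu=\varepsilon\le1$ in (1.3), and let $\ell$ be given by (5.5). With probability at least $1-2\delta$, an iterate with backward error at most $60\varepsilon/\delta$ occurs within $\ell m$ steps, where $m$ is as follows.*

| Method | Nonsingular matrix $A$ | $m$ |
|---|---|---|
| MINRES | symmetric positive definite | $\lceil\varepsilon^{-1/2}\rceil$ |
| MINRES | symmetric | $\lceil1/\varepsilon\rceil$ |
| GMRES, full or restarted every $m$ steps | $A+A^T$ positive semidefinite | $\lceil10/\varepsilon\rceil$ |
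| LSQR | arbitrary | $\lceil1/(2\varepsilon)\rceil$ |

*Proof.* By (5.3) and (6.1) with $L=\ell$, it suffices to find $q\in\pi_m$ with $\|QA\|\le\varepsilon$ and $\|Q\|\le4$.

Define $\psi_l\in\pi_l$ by
$$\psi_l(\sin^2\theta)=\frac{\sin(2l+1)\theta}{(2l+1)\sin\theta}.$$
On $[-1,1]$ we have $|\psi_l(z^2)|\le1$ and $|z\psi_l(z^2)|\le1/(2l+1)$. With $l=\lfloor m/2\rfloor$, take $q=\psi_l^2$ for the first row and $q(z)=\psi_l(z^2)$ for the second. Take $q=\psi_m$ for LSQR.

In the third row, the field of values lies in the half disk $D=\{|z|\le1,\ \operatorname{Re}z\ge0\}$. Let $E(z)=1-z+z^2$. On the boundary of $D$,
$$|E(iy)|^2=1-y^2+y^4\le1,\qquad |E(e^{i\theta})|=|2\cos\theta-1|\le1,$$
so $|E|\le1$ on $D$. With $l=\lceil m/2\rceil$, put
$$q(z)=\frac{1-E(z)^l}{lz}=\frac{1-z}{l}\sum_{i=0}^{l-1}E(z)^i .$$
Then $q\in\pi_m$, and on $D$ we have $|q|\le\sqrt2$ and $|zq|\le4/m$. The Crouzeix–Palencia theorem [4] bounds $\|p(A)\|$, for every polynomial $p$, by $1+\sqrt2$ times the maximum of $|p|$ on the field of values. Hence $\|Q\|\le4$ and $\|QA\|\le10/m$. ∎

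The unrestarted methods terminate in $n$ steps, so for them only $m<n$ matters. For fixed $\delta$ the counts are then $O(\varepsilon^{-1/2}\log n)$ in the first row and $O(\varepsilon^{-1}\log n)$ in the others. Examples 4.2 and 4.3 show that MINRES and LSQR do not attain these rates from $x_0=0$.

The powers of $\varepsilon$ agree with the lower bounds of [3, Theorem 1.5] and [5, Theorem 2.3]. Those papers perturb only $A$. The resulting backward error lies between $\beta$ and $2\beta/(1-\beta)$, so the orders are the same. For symmetric matrices, the specially designed methods of [5, 6] do not need the factor $\log n$.

Finally, we confirm that for normal matrices Paige and Strakoš were right about the *residual*.

**Proposition 6.3.** *Let $A$ be normal, and let $\rho_k^{(0)}$ be the GMRES residual norm from $x_0=0$. From (1.3), with probability at least $1-\delta$, we have $\rho_k\ge(\delta/n)\rho_k^{(0)}$ for all $k$.*

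*Proof.* Fix $t$, and put $\theta=\delta/n\le\frac12$. Let $v$ belong to an orthonormal basis of complex eigenvectors, with its phase chosen so that $c=v^*b\ge0$. Then $\operatorname{Re}v^*r_0=c-\sigma Y$, where $Y$ is standard normal and $\sigma\ge0$.

If $c$ or $\sigma$ is zero, then $|v^*r_0|\ge\theta c$. Otherwise, with $y=c/\sigma$,
$$\Pr\{|v^*r_0|<\theta c\}\le\frac{2\theta y}{\sqrt{2\pi}}\,e^{-(1-\theta)^2y^2/2}\le\frac{4\theta}{\sqrt{2\pi e}}\le\theta .$$
So with probability at least $1-\delta$, every eigenvector in the basis satisfies $|v^*r_0|\ge\theta|v^*b|$. Then $\|p(A)r_0\|\ge\theta\|p(A)b\|$ for every polynomial $p$. ∎

The benefit of the random start lies in the denominator of (1.1). The iteration removes the components of $x_0$ that $A$ maps to large residuals, and it keeps those that $A$ nearly annihilates.

## 7. Conclusion

Whether the minimum residual principle gives nearly optimal backward errors depends on the initial approximation. From zero it need not, even for symmetric positive definite matrices. From the large random vector (1.3) it does, with high probability and in the sense of Theorem 5.2. This covers MINRES, LSQR, and GMRES on normal matrices or matrices with positive semidefinite symmetric part. For GMRES on general matrices near optimality can fail, but the a priori bound (6.1) remains.

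All of this assumes exact arithmetic, and we report no computations. Forming $r_0$ in floating point arithmetic introduces an error proportional to $\|A\|\|x_0\|$, so small tolerances will presumably require the residual to be recomputed. Rounding errors also destroy the exact homogeneity used in Lemma 5.1. A finite precision version, comparable with the backward stability theorem for modified Gram–Schmidt GMRES [7], remains open.
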